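# Normalized Radial Basis Function Interpolation: Ideal Graphs and the De Marchi–Wendland Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgeless kernel regression is cheap when the kernel width is proportional to the sample spacing, but it then fails in general to learn even a constant. The rescaled method divides the fit by the fit of the constant one. De Marchi and Wendland derived its linear convergence from the conjecture that this normalizer is bounded away from zero. In this paper we settle the conjecture. The conjecture is false for every Wendland kernel in every dimension $d\ge2$: there are arbitrarily dense quasi-uniform samples, whose supports cover the domain, on which the fit of a polynomial has a pole. It becomes true once the ratio of width to fill distance exceeds a constant depending on the kernel, and then it needs neither quasi-uniformity nor regularity of the domain. For the Wendland kernel of smoothness $2k$ on a cone domain, the critical ratio is $k^{1/2+o(1)}$. Positive results are also proved for Matérn and Gaussian kernels. As consequences, we obtain unconditional linear convergence above the critical ratio and a uniform error bound for random samples. Normalizing by the degree instead gives linear convergence on quasi-uniform samples at every ratio above one.

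**Keywords:** normalized radial basis function network, ridgeless kernel regression, similarity graph, Wendland kernel, Gaussian process.

## 1 Introduction

A radial basis function (RBF) network with one basis vector per sample can fit its training set exactly. The fit is known as kernel interpolation, as ridgeless kernel regression, and as the posterior mean of a noiseless Gaussian process. A wide kernel gives good accuracy and a dense, ill-conditioned system. A compactly supported kernel whose width shrinks with the sample spacing gives a sparse, well-conditioned system, but its error does not in general tend to zero [15].

Normalization is a classical way to make a localized network reproduce constants [13, 14]. Deparis, Forti and Quarteroni [9] proposed dividing the interpolant of the target by the interpolant of the constant one, and observed good accuracy with narrow kernels. De Marchi and Wendland [7] proved that this rescaled method converges linearly *if* the normalizer has a uniform positive lower bound. They stated that bound as a conjecture. To our knowledge it has remained open.

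Two things make the question difficult. The weights of the normalizer solve a linear system and can be negative. Moreover, the standard error estimate involves the kernel norm of the constant function on the whole domain, which diverges as the width tends to zero.

Hu, Pan and Wu [11] studied normalized RBF networks for another purpose, classification. They first solve the network on an *ideal graph*, which has no edges between classes, and then treat nearby graphs as perturbations. Our counterexamples have a similar two-step structure.

### 1.1 Our Work

On an ideal graph, each component determines its own weights. We use this to plant a small component with a negative weight inside an arbitrarily large sample. A perturbation argument carries the construction to heavily overlapping supports.

For the positive direction, note that the similarity matrix of an ideal graph commutes with any reweighting that is constant on components. A general similarity matrix almost commutes with a slowly varying exponential reweighting. Measured relative to the similarity matrix itself, the defect is small for *every* sample when the kernel has finite smoothness. This removes the size of the domain from the error estimate.

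We prove three groups of results.

1. The conjecture fails for every Wendland kernel in dimension $d\ge2$, and so does convergence (Theorem 2). For large smoothness $2k$, the conjecture still fails when the width is $c\sqrt k$ times the fill distance (Theorem 4).
2. For Wendland and Matérn kernels, the normalizer differs from one by at most a constant times the posterior standard deviation, for every sample and width (Theorem 7). This proves the conjecture above a critical ratio. The exponent $1/2$ in $\sqrt k$ is optimal (Theorem 9), and there is a Gaussian version (Theorem 10).
3. Above the critical ratio the method converges linearly, and for smooth targets and kernels of finite smoothness no separation of the samples is needed (Theorems 11 and 12). The degree normalization used in [11] converges even on our counterexamples.

Section 2 reviews the method. Section 3 gives the counterexamples, Section 4 bounds the normalizer, and Section 5 bounds the error. Sections 6 and 7 discuss related and future work.

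**Notations.** $\Omega\subset\mathbb R^d$: a bounded open set. $X=\{x_1,\dots,x_n\}\subset\Omega$: distinct samples. $h=\sup_{x\in\Omega}\operatorname{dist}(x,X)$: the fill distance. $q=\frac12\min_{i\ne j}|x_i-x_j|$: the separation. $\delta$: the kernel width. $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. $e_1,e_2$: coordinate vectors. $\mathbf 1$: the all-ones vector. Constants $c,C>0$ may change from line to line and never depend on $X$ or $\delta$.

## 2 Rescaled RBF Interpolation: a Review

### 2.1 Basic Formulation

Let $\Phi(x)=\varphi(|x|)$ be a continuous, strictly positive definite kernel with $\varphi(0)=1$. Define the similarity matrix, the similarity vector of a test point, and the cardinal functions by
$$W_{ij}=\Phi\Big(\frac{x_i-x_j}{\delta}\Big),\qquad (W_x)_j=\Phi\Big(\frac{x-x_j}{\delta}\Big),\qquad \chi(x)=W^{-1}W_x .$$
The interpolant of $f$ is $If=\sum_jf(x_j)\chi_j$. The *normalizer*, its weights, and the rescaled interpolant are
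$$u(x)=\sum_j\chi_j(x)=\beta^TW_x,\qquad \beta=W^{-1}\mathbf 1,\qquad Rf=\frac{If}{u}.$$
The power function, or posterior standard deviation, is $P(x)=(1-W_x^TW^{-1}W_x)^{1/2}$.

**Definition 1 (Sobolev kernel).** We call $\Phi$ a Sobolev kernel of order $\sigma>d/2$ if
$$c_1(1+|\omega|^2)^{-\sigma}\le\hat\Phi(\omega)\le c_2(1+|\omega|^2)^{-\sigma},\tag{1}$$
and either $\Phi$ is supported in the closed unit ball or $c_1=c_2$ (the Matérn kernel).

The Wendland kernel $\varphi_{d,k}$ has smoothness $2k$. With $\ell=\lfloor d/2\rfloor+k+1$, it equals $(1-r)_+^\ell$ for $k=0$, and
$$\varphi_{d,k}(r)=\frac1{B(2k,\ell+1)}\int_0^1t(1-t)^\ell(t^2-r^2)^{k-1}\,1_{\{t>r\}}\,dt\qquad(k\ge1),\tag{2}$$
where $B$ is the beta function. It is positive on $[0,1)$ and zero beyond. For $k\ge1$ or $d\ge3$ it satisfies (1) with $\sigma=k+(d+1)/2$ [15, Section 10.5]. The case $d=2,k=0$ follows from $d=3,k=0$ by integrating out one frequency.

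### 2.2 The Conjecture

**Definition 2 (stationary family).** A family of pairs $(X,\delta)$ with $h\to0$ is stationary if, for fixed $\kappa\ge1$ and $\nu_2\ge\nu_1>0$,
$$h\le\kappa q,\qquad \nu_1h\le\delta\le\nu_2h .$$

**Conjecture ([7], in our notation).** *For a compactly supported Sobolev kernel and a stationary family, there is $c>0$ such that $u\ge c$ on $\Omega$ throughout the family.*

The supports must cover $\Omega$, so we take $\nu_1>1$. The *strong form* asserts the bound for every such $\nu_1$. The *weak form* asserts it only for sufficiently large $\nu_1$. We disprove the first and prove the second.

We use two published facts. A *cone domain* is a domain whose closure satisfies an interior cone condition.

- **(F1)** [15, Theorem 12.3]. If $\delta=1$, $\hat\Phi>0$ and $0<q_0\le q$, then $\lambda_{\min}(W)\ge c_d\,q_0^{-d}\min_{|\omega|\le C_d/q_0}\hat\Phi(\omega)$.
- **(F2)** [15, Theorem 3.14]. For a cone domain and an integer $m$, there are $C,h_0$ with the following property. If $h\le h_0$ and $x\in\Omega$, there are weights $v_j$ with $\sum_j|v_j|\le2$, vanishing when $|x-x_j|>Ch$, such that $\sum_jv_jp(x_j)=p(x)$ for all polynomials $p$ of degree at most $m$.

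## 3 Counterexamples to the Conjecture

We first construct a counterexample on an ideal graph, where the normalizer can be computed exactly. We then perturb an ideal graph to obtain counterexamples with large overlap. Throughout this section $d\ge2$, and after a translation $0\in\Omega$.

### 3.1 Ideal Case

The following is the two-class case of the condition in [11].

**Definition 3 (ideal graph condition).** The graph is ideal with respect to a partition $X=A\cup Y$ if $W_{ij}=0$ whenever $x_i\in A$ and $x_j\in Y$.

Under this condition $W$ and $W^{-1}$ are block diagonal. At a test point with zero similarity to $Y$, the cardinal functions are therefore those of $A$ alone.

**Lemma 1.** *Let $\varphi=\varphi_{d,k}$ and $\delta=1$. For all small $\varepsilon>0$, the sample*
$$A=\{0,\ \varepsilon e_1,\ -\varepsilon e_1,\ -\sqrt3\,\varepsilon e_2\}$$
*gives the origin a negative weight $\beta_0$.*

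*Proof.* The three nonzero points form an equilateral triangle of side $2\varepsilon$. Let $u'$ and $P'$ be its normalizer and power function. By symmetry,
$$u'(0)=\frac{2\varphi(\varepsilon)+\varphi(\sqrt3\varepsilon)}{1+2\varphi(2\varepsilon)} .$$
We have $\varphi(r)=1-br^\alpha+o(r^\alpha)$ with $b>0$, where $\alpha=1$ if $k=0$ and $\alpha=2$ otherwise. The numerator minus the denominator is
$$b\varepsilon^\alpha\big(2^{\alpha+1}-2-3^{\alpha/2}\big)+o(\varepsilon^\alpha).$$
The bracket equals $2-\sqrt3$ or $3$, so $u'(0)>1$ for small $\varepsilon$. Eliminating the other three unknowns from $W\beta=\mathbf 1$ gives $\beta_0=(1-u'(0))/P'(0)^2<0$. ∎

It remains to expose this weight to a test point while keeping the whole domain covered.

**Theorem 2.** *For every $d\ge2$, $k\ge0$ and $\Omega$, the kernel $\varphi_{d,k}$ has a stationary family with $\nu_1>1$ such that, for every member:*

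1. *$u$ takes a negative value in $\Omega$;*
2. *$Rf$ is unbounded on $\{x\in\Omega:u(x)>0\}$, where $f$ is a fixed polynomial of degree at most two.*

*Proof.* We measure lengths in units of $\delta$. The domain becomes $\Omega_\delta=\Omega/\delta$, and we take $\delta$ so small that it contains the ball of radius 3 about the origin. Fix $A$ from Lemma 1 with $\varepsilon\le1/5$, so that its points have norm below $0.4$. Put
$$r=\sqrt{1-\varepsilon^2},\qquad x^*=re_2,\qquad J=[0,x^*],\qquad F=\{z:\operatorname{dist}(z,A\cup J)\ge1\}.$$

First, we show that $\operatorname{dist}(z,F\cup A)<1$ for every $z\in\mathbb R^d$. This is clear if $z\in F$ or $\operatorname{dist}(z,A)<1$. Otherwise $|z|\ge1$ and $0<\operatorname{dist}(z,J)<1$. Let $p$ be the point of $J$ nearest to $z$, and put
$$w=z-p,\qquad y=p+\Big(1+\frac{|w|}2\Big)\frac w{|w|}.$$
Since $J$ is convex and contains $0$, we have $\operatorname{dist}(y,J)=1+|w|/2$ and $p\cdot w\ge0$. Using $|w|<1$,
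$$|y|^2\ge|p|^2+2p\cdot w+|w|^2+1=|z|^2+1\ge2 .$$
Thus $\operatorname{dist}(y,A)>1$ and $y\in F$. Also $|y-z|=1-|w|/2<1$, as required. The function $\operatorname{dist}(\cdot,F\cup A)$ is continuous and vanishes outside the ball of radius 2. Hence its maximum $h_*$ is less than 1.

Second, we choose the sample. Let $\tau=(1-h_*)/2$, let $Y$ be a maximal $\tau$-separated subset of $F\cap\Omega_\delta$, and put $X=A\cup Y$. For $z\notin F$, a nearest point of $F\cup A$ has norm below 3, so it lies in $\Omega_\delta$. Therefore $h\le h_*+\tau<1$. All samples except the origin are at distance at least 1 from $x^*$, so $h\ge r$. Finally, $2q\ge\min(\tau,\varepsilon)$. These bounds do not depend on $\delta$, so the family is stationary with $\nu_1>1$.

Third, we compute the normalizer. The graph is ideal with respect to $A\cup Y$, and points of $J$ have zero similarity to $Y$. Hence
$$u(x^*)=\beta_0\varphi(r)<0 .$$

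Finally, $u(0)=1$, so $u$ has a first zero $z$ along $J$. The vector $\chi(z)$ is supported on $A$ and sums to zero. It is nonzero because $\varphi(|z|)>0$. By reflection, its entries at $\pm\varepsilon e_1$ are equal. So either these two entries are nonzero, or the entry at $-\sqrt3\varepsilon e_2$ is nonzero. Take $f(x)=(x\cdot e_1)^2$ in the first case and $f(x)=x\cdot e_2$ in the second. Then $If(z)\ne0$, and $|Rf|\to\infty$ as we approach $z$ from the origin. Both polynomials are homogeneous, so one choice works for every $\delta$. ∎

The same obstruction can be checked by hand for the common kernel $(1-r)_+^4(4r+1)$, with three samples $0,\pm e_1/4$. Here $\varphi(1/4)=81/128$ and $\varphi(1/2)=3/16$, which give $\beta_0=-640/3167$. Thus $u(re_2)<0$ for $\sqrt{15}/4\le r<1$.

### 3.2 Perturbation Case

In Theorem 2 the ratio $\delta/h$ is close to one. We now show that no ratio is sufficient for all Wendland kernels. We need their Gaussian limit, due to Chernih, Sloan and Womersley [3], together with a uniform tail bound.

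**Lemma 3.** *For $k\ge1$ let $\psi_k(r)=\varphi_{d,k}\big(2r/(3\sqrt\ell)\big)$. Then $0\le\psi_k(r)\le e^{-4r^2/9}$, and $\psi_k(r)\to e^{-r^2}$ as $k\to\infty$.*

*Proof.* Substitute $t^2=r^2+v^2$ in (2). With $V\sim\mathrm{Beta}(2k,\ell+1)$,
$$\varphi_{d,k}(r)=\mathbb E\left(1-\frac{r^2}{(\sqrt{r^2+V^2}+V)(1-V)}\right)_+^{\ell}.$$
Where the integrand is positive, $r^2+V^2<1$, so the denominator is at most 1. This gives $\varphi_{d,k}(r)\le e^{-\ell r^2}$. Since $V\to2/3$ in probability, the denominator tends to $4/9$ after rescaling $r$. Bounded convergence gives the limit. ∎

**Theorem 4.** *For $d\ge2$ there are $c,k_0>0$ such that, for every $k\ge k_0$ and every $\Omega$, the kernel $\varphi_{d,k}$ has a stationary family with $\nu_1\ge c\sqrt k$ in which every normalizer takes a negative value. The Gaussian kernel has such a family for some $\nu_1>0$.*

*Proof.* Start with the kernel $e^{-r^2}$ and the sample $A=\{0,\ \pm e_1/2-e_2/4\}$. At the origin, the normalizer of the two nonzero points equals $2e^{-5/16}/(1+e^{-1})>1$. As in Lemma 1, $\beta_0<0$. If $\beta_1$ is the common weight of the other two points, the normalizer of $A$ satisfies
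$$u_A(te_2)=e^{-t^2}\big(\beta_0+2\beta_1e^{-5/16-t/2}\big).$$
Fix $t\ge1$ such that this value is negative, call it $-3\theta$, and put $x^*=te_2$. By Lemma 3, for all large $k$ the kernel $\psi_k$ satisfies $u_A(x^*)\le-2\theta$ and $\|W_A^{-1}\|_\infty\le M$, where $M\ge1$ is independent of $k$.

Choose units in which the kernel is $\psi_k$, so that its support radius is $3\sqrt\ell/2$. For small $\delta$ the rescaled domain contains $A$ and $x^*$. Let $L\ge2t$, let $Y\cup\{0\}$ be a maximal $L$-separated subset of that domain, and put $X=A\cup Y$, where $0\notin Y$. Then $t\le h\le L$ and $2q\ge\sqrt5/4$.

Write $W=W_0+\Delta$, where $W_0=\operatorname{diag}(W_A,I)$ is ideal. Every point of $Y$ is at distance at least $L/2$ from $A\cup\{x^*\}$. By Lemma 3 and a packing bound, both $\|\Delta\|_\infty$ and $\sum_{y\in Y}\psi_k(|x^*-y|)$ are at most
$$\zeta(L)=C_d\sum_{j\ge1}j^de^{-j^2L^2/9},$$
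which tends to zero as $L\to\infty$. If $\xi=M\zeta(L)\le1/2$, the Neumann series gives $\|\beta\|_\infty\le2M$ and $\|\beta-W_0^{-1}\mathbf 1\|_\infty\le2M\xi$. Consequently
$$u(x^*)\le-2\theta+6M\xi+2M\zeta(L)\le-\theta$$
for a fixed large $L$ that is independent of $k$ and $\delta$. The ratio of width to fill distance is at least $3\sqrt\ell/(2L)$. The same argument applies to $e^{-r^2}$ in place of $\psi_k$, with width 1. ∎

## 4 Lower Bounds of the Normalizer

In this section we prove the weak form. We first introduce a relative measure of perturbation, then apply it to Sobolev kernels, and finally adapt it to the Gaussian kernel. In the proofs we take $\delta=1$ and place the test point at $x=0$.

### 4.1 Relative Perturbation

Write $[z]$ for the unit mass at $z$. On real measures with finite support, define an inner product by $\langle[y],[z]\rangle=\Phi(y-z)$. The *residual*
$$\rho=[0]-\sum_j\chi_j(0)[x_j]$$
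is orthogonal to all measures on $X$. Its norm is $P=P(0)$, the distance from $[0]$ to their span. Using only the nearest sample gives, in the original units,
$$P(x)^2\le1-\varphi\big(\operatorname{dist}(x,X)/\delta\big)^2 .\tag{3}$$

For $\eta\in\mathbb R^d$, define $d\mu^\eta(y)=e^{\eta\cdot y}d\mu(y)$ and $\Phi_\eta(y)=e^{\eta\cdot y}\Phi(y)$. This exponential tilt is the device of Combes and Thomas [4]. Fourier inversion gives
$$\langle\mu_1^{\eta},\mu_2^{-\eta}\rangle=(2\pi)^{-d}\int\hat\Phi_\eta\,\overline{\hat\mu_1}\,\hat\mu_2\,d\omega .\tag{4}$$

The tilt perturbs $W$ by $\Delta_{ij}=(\Phi_\eta-\Phi)(x_i-x_j)$. The quantity $\|W^{-1}\|\|\Delta\|$, of the kind used in [11] and in Section 3.2, can be large when samples are close together. We instead control $\|W^{-1/2}\Delta W^{-1/2}\|_2$, through a condition that does not involve the sample.

**Definition 4 (tilt radius).** A number $a>0$ is a tilt radius of $\Phi$ if $|\hat\Phi_\eta-\hat\Phi|\le\hat\Phi/2$ everywhere, for all $|\eta|\le a$.

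**Lemma 5.** *Every Sobolev kernel has a tilt radius.*

*Proof.* Suppose first that $\Phi$ has compact support. Take $g\in C_c^\infty$ equal to 1 on the unit ball, and put $g_\eta(y)=(e^{\eta\cdot y}-1)g(y)$. Then $\Phi_\eta-\Phi=g_\eta\Phi$. By (1), $\hat\Phi(\omega-v)\le C(1+|v|^2)^\sigma\hat\Phi(\omega)$. Each derivative of $g_\eta$ is $O(|\eta|)$ on a fixed compact set, so for $|\eta|\le1$,
$$|\hat\Phi_\eta(\omega)-\hat\Phi(\omega)|\le C\hat\Phi(\omega)\int|\hat g_\eta(v)|(1+|v|^2)^\sigma dv\le C|\eta|\hat\Phi(\omega).$$
For a Matérn kernel and $|\eta|<1$,
$$\frac{\hat\Phi_\eta(\omega)}{\hat\Phi(\omega)}=\Big(1+\frac{2i\omega\cdot\eta-|\eta|^2}{1+|\omega|^2}\Big)^{-\sigma},$$
which tends to 1 uniformly in $\omega$ as $\eta\to0$. ∎

The next lemma reduces the conjecture to a bound on the tilted residual.

**Lemma 6.** *Suppose that $|\hat\Phi_\eta|\le\frac32\hat\Phi$ and $\|\rho^\eta\|\le M$ for all $|\eta|\le a$. Then*
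$$|1-u(0)|\le\frac{C_dM}{a^d\hat\Phi(0)} .$$

*Proof.* Apply (4) and the Cauchy–Schwarz inequality with $\mu_1=[z]$ and $\mu_2=\rho^\eta$. This gives $e^{\eta\cdot z}|\langle[z],\rho\rangle|\le\frac32M$. Choosing $\eta$ of length $a$ along $z$,
$$|\langle[z],\rho\rangle|\le\tfrac32Me^{-a|z|}.$$
The total mass of $\rho$ is $1-u(0)$, so $\int\langle[z],\rho\rangle\,dz=(1-u(0))\hat\Phi(0)$. Integrating the bound proves the lemma. ∎

Here $\langle[z],\rho\rangle$ is the posterior covariance between $z$ and the test point. The defect of the normalizer is thus proportional to the integral of the posterior covariance.

### 4.2 Sobolev Kernels

**Theorem 7.** *Let $\Phi$ be a Sobolev kernel with tilt radius $a$. For every finite sample, every $\delta>0$ and every $x\in\mathbb R^d$,*
$$|1-u(x)|\le\frac{C_d}{a^d\hat\Phi(0)}\,P(x).\tag{5}$$
*Hence there is $\nu_0=\nu_0(\Phi)$ such that $u(x)\ge1/2$ whenever $\delta\ge\nu_0\operatorname{dist}(x,X)$. In particular, the weak form of the conjecture holds.*

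*Proof.* The tilt leaves the mass at the origin unchanged, so $\rho^{2\eta}-\rho$ is supported on $X$ and is orthogonal to $\rho$. With $\mu=\rho^\eta$, this gives
$$P^2=\langle\rho^{2\eta},\rho\rangle=\langle\mu^\eta,\mu^{-\eta}\rangle .\tag{6}$$
For $|\eta|\le a$, (4) shows that the right side is at least $\|\mu\|^2/2$. Thus
$$\|\rho^\eta\|\le\sqrt2\,P\qquad(|\eta|\le a).\tag{7}$$
Lemma 6 gives (5). The existence of $\nu_0$ follows from (3) and the continuity of $\varphi$ at zero. ∎

The number of samples, their separation and the domain do not appear in (5). To see how the threshold depends on smoothness, we use a standard estimate of $P$.

**Lemma 8.** *Let $\Omega$ be a cone domain, and let $\Phi(x)=H(|x|^2)$ with $|H^{(m)}|\le M$ on $[0,\infty)$. If $h\le h_0$, then $P\le C\sqrt M\,(h/\delta)^m$ on $\Omega$. Here $C$ and $h_0$ depend only on $\Omega$ and $m$.*

*Proof.* Take the weights of (F2) for degree $2m$, and put $\mu=[0]-\sum_jv_j[x_j]$. Then $P^2\le\iint H(|y-z|^2)\,d\mu\,d\mu$. Subtracting from $H$ its Taylor polynomial of degree $m-1$ does not change this integral. The remainder is at most $M(2Ch)^{2m}$ on the support, and $\mu$ has total variation at most 3. ∎

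**Theorem 9.** *Let $d\ge2$, let $\Omega$ be a cone domain, and let $\varepsilon>0$. There are $C,h_0$ such that, for every $k\ge1$, the kernel $\varphi_{d,k}$ has $u\ge1/2$ on $\Omega$ whenever $h\le h_0$ and $\delta\ge Ck^{1/2+\varepsilon}h$.*

*Proof.* Appendix A shows that $c_d/k$ is a tilt radius. Lemma 3 and Fatou's lemma give $\hat\Phi(0)\ge c_dk^{-d/2}$. So (5) becomes $|1-u|\le Ck^{3d/2}P$.

Fix an integer $m\ge3d/(2\varepsilon)$ with $m\ge2$. For $k\ge2m$, differentiating (2) in $r^2$ gives
$$|H^{(m)}|\le k^m\frac{B(2k-2m,\ell+1)}{B(2k,\ell+1)}\le C_{d,m}k^m .$$
By Lemma 8, $|1-u|\le Ck^{3d/2}(\sqrt k\,h/\delta)^m$. This is at most $1/2$ when the constant in the hypothesis is large. Theorem 7 covers the finitely many $k<2m$. ∎

Theorems 4 and 9 show that the critical ratio is $k^{1/2+o(1)}$, with or without quasi-uniformity. By Lemma 3 the effective width of the kernel is of order $\delta/\sqrt k$. It is this length that the samples must resolve.

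### 4.3 Gaussian Kernel

The Gaussian kernel has no tilt radius, because a tilt rotates the phase of its high frequencies. On a separated sample, those frequencies carry very little energy.

**Theorem 10.** *Let $\varphi(r)=e^{-r^2}$, let $\Omega$ be a cone domain, and let $m\ge1$ be an integer. There are $C,h_0$ such that, if $h\le\min(h_0,\delta)$ and $h\le\kappa q$ with $\kappa\ge1$, then*
$$|1-u|\le C\kappa^d(h/\delta)^m\quad\text{on }\Omega .$$
*In particular, the weak form holds for the Gaussian kernel once $h\le h_0$.*

*Proof.* Let $0<q_0\le\min(q,1)$. We claim that, for $a=c_dq_0$ with $c_d$ small,
$$\|\rho^\eta\|\le2P+e^{-1/q_0^2}\qquad(|\eta|\le a).\tag{8}$$

We have $\hat\Phi_\eta(\omega)=e^{|\eta|^2/4-i\eta\cdot\omega/2}\hat\Phi(\omega)$. For $|\eta|\le a\le1$, the multiplier has modulus at most $3/2$. Its real part is at least $1/2$ when $|\omega|\le2/a$. Put $\mu=\rho^\eta$. Identity (6) still holds, and with (4) it gives
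$$P^2\ge\tfrac12\|\mu\|^2-2T,\qquad T=(2\pi)^{-d}\int_{|\omega|>2/a}|\hat\mu|^2\hat\Phi\,d\omega .\tag{9}$$

On $|\omega|>2/a$, the function $\hat\Phi$ is at most $2^{d/2}e^{-1/(2a^2)}$ times the Fourier transform of $e^{-2|x|^2}$. The matrix of the latter kernel on $X\cup\{0\}$ has row sums at most $Cq_0^{-d}$. Writing $\mu=[0]-\sum_jb_j[x_j]$, we obtain
$$T\le Cq_0^{-d}e^{-1/(2a^2)}(1+|b|^2).$$
Also $b^TWb\le(1+\|\mu\|)^2$, and (F1) gives $\lambda_{\min}(W)\ge e^{-C/q_0^2}$. Therefore, for small $c_d$,
$$T\le e^{C/q_0^2-1/(2a^2)}(1+\|\mu\|^2)\le\tfrac18e^{-2/q_0^2}(1+\|\mu\|^2).$$
Substituting in (9) yields $\|\mu\|^2\le4P^2+e^{-2/q_0^2}$, which proves (8).

Now take $q_0=h/\kappa$. Lemma 6 gives $|1-u(0)|\le C(\kappa/h)^d(P+e^{-1/h^2})$. Both terms in the last factor are $O(h^{m+d})$, the first by Lemma 8. ∎

## 5 Error Analysis

We now turn the bounds on the normalizer into error bounds, first for stationary families and then for arbitrary samples. We also consider the normalized network of [11] with the whole training set as its basis. In our notation it is
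$$Nf=\frac{I(fD)}{D},\qquad D(x)=\mathbf 1^TW_x,$$
where $D$ is the degree function. It interpolates $f$ and needs only one linear solve.

### 5.1 Quasi-uniform Samples

**Theorem 11.** *Consider a stationary family with a Sobolev or Gaussian kernel, and let $f$ be Lipschitz on $\Omega$. The following hold, with $C$ depending on the kernel and on $\kappa,\nu_1,\nu_2$.*

1. *Whenever Theorem 7 or 10 gives $u\ge1/2$ on $\Omega$, we have $\|f-Rf\|_\infty\le Ch\operatorname{Lip}(f)$.*
2. *If $\nu_1>1$, $\varphi\ge0$, and $\varphi>0$ on $[0,1)$, then $\|f-Nf\|_\infty\le Ch\operatorname{Lip}(f)$.*

*Proof.* In the units of Section 4, the separation is at least $1/(\kappa\nu_2)$, so $\lambda_{\min}(W)\ge c$ by (F1). By (7) or (8), the measure
$$[0]-\rho^\eta=\sum_j\chi_j(0)e^{\eta\cdot x_j}[x_j]$$
has norm at most 4 for $|\eta|\le a$, where $a>0$ is fixed. Its coefficients are therefore bounded. Choosing $\eta$ along $x_j$ and returning to the original units gives $|\chi_j(x)|\le Ce^{-a|x-x_j|/\delta}$. By packing,
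$$\sum_j|\chi_j(x)|\,|x-x_j|\le C\delta\le Ch .\tag{10}$$

Since $D$ lies in the span of the basis, $ID=D$. Hence
$$f(x)-Rf(x)=\frac{\sum_j\chi_j(x)\,(f(x)-f(x_j))}{u(x)},$$
$$f(x)-Nf(x)=\frac{\sum_j\chi_j(x)D(x_j)\,(f(x)-f(x_j))}{D(x)} .$$
Part 1 follows from (10). For part 2, use also $D(x_j)\le C$, by packing, and $D(x)\ge\min_{r\le1/\nu_1}\varphi(r)>0$. ∎

The deduction of part 1 from a bound on $u$ is that of [7]; Theorems 7 and 10 supply its missing hypothesis. The order $h$ is optimal for any method, because the 1-Lipschitz functions $\pm\operatorname{dist}(\cdot,X)$ produce the same data. Part 2 applies to the families of Theorem 2, on which $R$ has poles.

### 5.2 Arbitrary and Random Samples

Independent samples are generally not quasi-uniform. Since (7) does not involve the separation, we can still treat them. Let $|f|_m$ be the largest supremum norm on $\mathbb R^d$ of a derivative of $f$ of order between 1 and $m$.

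**Theorem 12.** *Let $\Phi$ be a Sobolev kernel of order $\sigma$, let $m=\lceil\sigma\rceil$, and let $f\in C^m(\mathbb R^d)$. For every finite sample and every $x$ with $\nu_0\operatorname{dist}(x,X)\le\delta\le1$,*
$$|f(x)-Rf(x)|\le C\,\delta\,P(x)\,|f|_m ,$$
*where $C$ depends only on $\Phi$. If $\Phi\in C^2$, the right side is at most $C\operatorname{dist}(x,X)\,|f|_m$.*

*Proof.* Put $g(y)=f(x+\delta y)-f(x)$. Then $f(x)-Rf(x)=\rho(g)/u(x)$, and $u(x)\ge1/2$.

Take a smooth partition of unity $\pi_z=\pi(\cdot-z)$, $z\in\mathbb Z^d$, with $\pi$ supported in $[-1,1]^d$. Put $\eta_z=az/|z|$ and $\eta_0=0$. On the support of $\pi_z$, the function $g$ and its derivatives up to order $m$ are at most $C\delta(1+|z|)|f|_m$. So $g_z(y)=e^{-\eta_z\cdot y}\pi_z(y)g(y)$ satisfies
$$\|g_z\|_{H^\sigma}\le Ce^{-a|z|}\,\delta\,(1+|z|)\,|f|_m .$$
By (1), the Cauchy–Schwarz inequality in frequency, and (7),
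$$|\rho(\pi_zg)|=|\rho^{\eta_z}(g_z)|\le C\|\rho^{\eta_z}\|\,\|g_z\|_{H^\sigma}\le CP(x)\|g_z\|_{H^\sigma}.$$
Summing over $z$ proves the first assertion. The second follows from (3). ∎

**Corollary 13.** *Let the samples be drawn independently from a distribution with compact support $S$. Assume that every ball of radius $r\le1$ centered in $S$ has probability at least $cr^s$. Let $\Phi$ be a Sobolev kernel and $\delta=C_0(\log n/n)^{1/s}$, with $C_0$ large. For large $n$, with probability at least $1-1/n$, all $f\in C^m(\mathbb R^d)$ satisfy*
$$\sup_S|f-Rf|\le C(\log n/n)^{1/s}\,|f|_m .$$

*Proof.* A maximal $r$-separated subset of $S$ has at most $Cr^{-s}$ points. The ball of radius $r$ about each of them is missed with probability at most $e^{-cnr^s}$. Take $r=\delta/(2\nu_0)$. By the union bound, with the stated probability every point of $S$ is within $\delta/\nu_0$ of a sample. Theorem 12 then applies. ∎

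## 6 Related Work

The closest work concerns normalization, the rescaled method, and the decay of cardinal functions.

1. **Normalized networks.** Division by the degree goes back to Shepard [14] and to Moody and Darken [13]. The ideal graph condition is taken from Hu, Pan and Wu [11], who also give a blockwise solution and pass from an ideal case to a perturbation case, but do not consider the rescaled method or convergence rates. Buhmann, De Marchi and Perracchione [2] avoid poles with a different positive normalizer, built from an eigenvector of the kernel matrix.

2. **The rescaled method.** It was introduced in [9] and extended to general kernels by De Marchi, Idda and Santin [6]. The conditional convergence theorem is in [7]. De Marchi and Cappellazzo [5] develop a general framework of rapidly decaying polynomial reproduction, motivated by the method. We know of no earlier proof of, or counterexample to, the lower bound.

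3. **Decay of cardinal functions.** The exponential decay used in Theorem 11 is known for compactly supported kernels [7], where it follows from results on inverses of band matrices [8]. Its constants depend on the conditioning of $W$; Lot and Rieger [12] track this dependence explicitly. Related estimates are known for Matérn kernels on grids [1] and for Sobolev kernels on quasi-uniform subsets of manifolds [10]. The exponential tilt is from [4]. Applying it to the residual, in the kernel norm, is what makes (5) independent of the sample and proportional to $P$.

## 7 Future Work

Three questions remain. (1) Our counterexamples need $d\ge2$. On the line, Theorem 7 proves the weak form, but we have not decided the strong form for Wendland kernels. (2) We have determined the exponent of the critical ratio in $k$. Its exact value for a fixed kernel and its growth with $d$ are unknown. (3) The Gaussian bound depends on $\kappa$, and we do not know whether this dependence can be removed.

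## Appendix A: The Tilt Radius of Wendland Kernels

We prove the estimate used in Theorem 9. The convolution structure below is the one behind Wendland's proof of (1) [15, Section 10.5].

**Proposition 14.** *For $d\ge2$ and $k\ge1$, the kernel $\varphi_{d,k}$ has tilt radius $c_d/k$.*

*Proof.* Constants depend only on $d$. Write the Fourier transform of $\varphi_{d,k}$ as $F_k(|\omega|)$, where $F_k$ is even and entire. The main step is to show that
$$|F_k(t+z)|\le CF_k(t)\qquad(t\ge0,\ z\in\mathbb C,\ |z|\le c/k).\tag{11}$$
Take $c\le1/2$, and also no larger than a tilt radius of $\varphi_{d,0}$. For $t\le1$, (11) holds because the kernel is nonnegative and supported in the unit ball. Indeed, $F_k(t)\ge F_k(0)\cos1$ and $|F_k(t+z)|\le eF_k(0)$. Assume now that $t\ge1$.

First, we express $F_k$ as a convolution. Up to a positive factor, $F_k$ is the radial Fourier transform of $(1-r)_+^\ell$ in dimension $d'=d+2k$. This is because (2) is a marginal of that function. Put $b=d+\lfloor d/2\rfloor+1$ and $G_k(t)=t^{b+3k}F_k(t)$. Then $G_k$ is a positive multiple of
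$$\int_0^t(t-v)^\ell\,v^{d'/2}J_{d'/2-1}(v)\,dv,$$
where $J_{d'/2-1}$ is the Bessel function. Its Laplace transform is a multiple of $s^{-\ell}(1+s^2)^{-(d'+1)/2}$. Increasing $k$ by one multiplies this by $1/(s(1+s^2))$, the transform of $p(t)=1-\cos t$. With convolution on $[0,\infty)$, we get $G_k=\gamma_k\,G_0*p^{*k}$ for some $\gamma_k>0$. Equivalently,
$$F_k(t)=\gamma_k\,t^{-2k}\int v_0^b\,F_0(tv_0)\prod_{i=1}^kp(tv_i)\,dv_1\cdots dv_k,\tag{12}$$
where the integral is over $v_i\ge0$ with $v_0+\dots+v_k=1$. This identity extends to complex $t\ne0$.

Second, we bound the factors of (12) at $t+z$. We have $|t+z|^{-2k}\le4t^{-2k}$. By (1) and the choice of $c$, we have $|F_0((t+z)v_0)|\le CF_0(tv_0)$. Put $\bar p(t)=\min(1,t^2)$. For real $\alpha$ and complex $w$,
$$|\sin(\alpha+w)|^2\le e^{2|w|}\big(|\sin\alpha|+|w|\big)^2\le e^{2|w|}(1+1/k)\big(\sin^2\alpha+k|w|^2\big).$$
Since $p(t)=2\sin^2(t/2)$ and $v^2\le\bar p(tv)$ for $0\le v\le1$, it follows that
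$$|p((t+z)v)|\le e^{2/k}\big(p(tv)+\bar p(tv)/k\big).$$
Thus
$$|F_k(t+z)|\le C\gamma_k\,t^{-b-3k}\,\big(G_0*(p+\bar p/k)^{*k}\big)(t).\tag{13}$$

Third, we remove $\bar p$. By (1), $G_0(t)$ is comparable to $t^b(1+t)^{-d-1}$, which is increasing and doubling. Both $\int_0^t\bar p$ and $\int_0^{t/2}p$ are comparable to $\min(t,t^3)$. Hence, for all $t>0$,
$$(G_0*\bar p)(t)\le CG_0(t)\min(t,t^3)\le C(G_0*p)(t).$$
Applying this $k$ times in (13) gives $|F_k(t+z)|\le C(1+C/k)^kF_k(t)$, which proves (11).

Finally, by (11) and the Schwarz lemma, $|F_k(t+z)-F_k(t)|\le F_k(t)/2$ for $|z|\le c'/k$. We have $\hat\Phi_\eta(\omega)=F_k(\zeta)$, where $\zeta^2=(\omega+i\eta)\cdot(\omega+i\eta)$ and $\operatorname{Re}\zeta\ge0$. With $t=|\omega|$,
$$|\zeta^2-t^2|\le2t|\eta|+|\eta|^2,\qquad|\zeta+t|\ge\max(t,|\zeta-t|).$$
These imply $|\zeta-t|\le3|\eta|$. Hence $c'/(3k)$ is a tilt radius. ∎
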